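# EXACT-CONSENSUS Q-LEARNING WITHOUT A STEP-SIZE RESIDUAL: SHARP GAINS AND MINIMAX RATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exact-Consensus Q-learning (ECQ) lets networked agents with private rewards learn the team-optimal Q-function with a constant step-size $\alpha$. Its known guarantee is a geometric transient plus an $O(\sqrt\alpha)$ residual, with constants and a mixing-gain threshold that depend implicitly on the MDP. We determine this residual and then remove it. Write $H=1/(1-\gamma)$. Under an explicit gain condition that involves only the graph and the number of actions, ECQ has residual $\tilde O(\sqrt{\alpha H^3})$, apart from a term that vanishes under deterministic reward heterogeneity. In that case it also reaches consensus geometrically on every sample path. The residual is optimal up to logarithms. For boundedly many actions, the gain condition is optimal up to a constant on every graph with a small spectral gap. We then run the same recursion on locally recentred rewards. With one fixed step-size, after a burn-in, every agent attains the minimax error $O\big(\sqrt{H^3\log(2|\mathcal S||\mathcal A|)/(d_{\min}k)}\big)$ after $k$ samples. Disagreement decays geometrically for arbitrary bounded random rewards, and the graph enters the error bound only through the burn-in.

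## 1 INTRODUCTION

In a networked Markov decision problem, agents observe the same transitions but different rewards. They must learn the optimal Q-function of the average reward by talking to their neighbors. $\mathcal{QD}$-learning does this with decaying gains (Kar et al., 2013). With a constant step-size and ordinary mixing, the known bound on disagreement does not vanish (Lim & Lee, 2025).

Anonymous (2027) introduced ECQ and its two-variable version R-ECQ, which use integral feedback to cancel this disagreement. Their main result (Theorem 5.1 there) bounds the expected error under i.i.d. sampling by a geometric transient and an $O(\sqrt\alpha)$ residual. Its constants come from a joint spectral radius (JSR) and a norm equivalence, so it yields no explicit sample complexity. The sufficient mixing gain contains a factor $1/(d_{\min}(1-\gamma))$, and the residual grows with the initial error. Exact consensus is proved only when the differences between the agents' rewards are deterministic. This leads to the following question:

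*What accuracy can exact consensus deliver at a constant step-size, and what must be paid for the network?*

We answer it by studying the sampled recursion directly. On the visit clock of one state-action pair, ECQ is a time-invariant linear filter of its Bellman targets. The filter has nonnegative weights on the network average and a small gain on disagreement. Neither property involves the MDP or the sampling rule.

Our contributions are as follows.

1. **Pathwise consensus.** We give a gain condition free of the horizon, the state space and the sampling distribution. Under deterministic reward heterogeneity it yields geometric consensus on every sample path (Theorem 5.1).
2. **An explicit error bound.** For unmodified ECQ and R-ECQ, we prove a bound with universal constants and a residual independent of the initialization. A high-probability version holds for every adaptive sampling rule (Theorem 5.2).
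3. **Removal of the residual.** Recentring gives the minimax rate at a step-size independent of the target accuracy. It also gives geometric consensus without deterministic heterogeneity (Theorem 5.3).
4. **Lower bounds.** The unmodified recursions need order $H^4/(d_{\min}\varepsilon^2)$ samples for accuracy $\varepsilon$, so recentring saves a factor $H$. They can diverge when the gain is of smaller order than our condition requires for boundedly many actions (Theorems 6.1 and 6.2).

## 2 RELATED WORK

The integral correction in ECQ descends from dynamic average consensus (Freeman et al., 2006). Our stability proof combines three classical tools: the small-gain principle (Desoer & Vidyasagar, 1975), an inequality of Halanay (1966) type, and the division of an asynchronous iteration into epochs (Bertsekas & Tsitsiklis, 1989).

For tabular learning with private rewards, the best explicit bound we know is that of Lim & Lee (2025). Under i.i.d. sampling, its leading term is $\tilde O(d_{\max}^2H^6/(d_{\min}^4\varepsilon^2))$ and its network term grows like $1/\varepsilon$. We obtain the leading term $O(H^3\log(2|\mathcal S||\mathcal A|)/(d_{\min}\varepsilon^2))$ and a network term independent of $\varepsilon$. Like these authors and Kar et al. (2013), we split the error into its average and its disagreement. Salgia & Chi (2024) and Maity et al. (2026) study a different model, with a common reward and independent samples at each agent. The former obtain optimal rates with a server, and the latter obtain error $\tilde O(H^{5/2}/\sqrt{NT})$ over a graph.

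For a single agent, Li et al. (2024) showed that Q-learning has horizon dependence $H^4$, whereas the minimax dependence is $H^3$ (Azar et al., 2013). Our residual lower bound uses the mechanism of Li et al., overestimation between tied actions, with a different proof that covers both step-sizes of ECQ. From Peng (2026) we take the use of deterministic envelopes with concentration on visit clocks. Our Lemma 5.1 is a variant of that paper's quadratic variance certificate. Recentring is due to Sidford et al. (2018) and Wainwright (2019), and Li et al. (2022) extended it to asynchronous samples. Here each agent recentres around its own table, using only its own rewards.

## 3 PRELIMINARIES

**Networked Markov Decision Problem.** There are $N\ge2$ agents on a connected undirected graph. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. The set $\mathcal X=\mathcal S\times\mathcal A$ is finite, $\gamma\in[0,1)$, and $H=1/(1-\gamma)$.

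**Definition 3.1 (Sampling).** At step $k$, a pair $x_k\in\mathcal X$ is chosen by an arbitrary, possibly randomized, function of the past. Given the past and $x_k=x$, the next state and reward vector $(s'_k,r_k)\in\mathcal S\times[-1,1]^N$ have a law that depends only on $x$. Agent $i$ observes $(x_k,s_k',r_k^i)$. Sampling is *i.i.d.* if each $x_k$ is drawn independently of the past from a law $d$ with $d_{\min}=\min_xd(x)>0$.

**Bellman Operator and Notation.** For $v\in\mathbb R^N$, let $\bar v$ be its mean, $v^\perp=v-\bar v\mathbf 1$, and $\|v\|_N=\|v\|_2/\sqrt N$. Put $R(x)=\mathbb E[r\mid x]\in\mathbb R^N$ and $V_Q(s)=\max_aQ(s,a)$. The team-optimal $Q^*$ is the fixed point of
$$(\mathcal TQ)(x)=\bar R(x)+\gamma\,\mathbb E[V_Q(s')\mid x].$$
We write $V^*=V_{Q^*}$, and note that $\|Q^*\|_\infty\le H$.

The Bellman noise is $\omega=\bar r+\gamma V^*(s')-Q^*(x)$. Let $b\le2H$ and $\sigma\le2$ be constants such that every possible outcome satisfies
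$$|\omega|\le b,\qquad \|(r-R(x))^\perp\|_N\le\sigma .$$
Deterministic reward heterogeneity is the case $\sigma=0$. The total error is
$$\mathrm{Err}_k=\max_i\|Q_k^i-Q^*\|_\infty .$$
The letters $c,C$ denote positive universal constants, and $\tilde O$ hides logarithms.

## 4 EXACT-CONSENSUS Q-LEARNING AND RECENTRING

### 4.1 Algorithms

Fix a step-size $\alpha$ and a gain $\kappa$, and put $\beta=\alpha\kappa$. Let $w,q,z\in\mathbb R^N$ collect the agents' entries of $W,Q,Z$ at the sampled pair. Let $y^i=r_k^i+\gamma V_{Q_k^i}(s'_k)$. The ECQ update of Anonymous (2027) is
$$
\begin{aligned}
w^+&=w+\alpha\big(y-(I+L)w\big),\\
q^+&=q+\beta\big(w-(I+L)q-Lz\big),\qquad z^+=z+\beta Lq .
\end{aligned}\tag{1}
$$
All other entries stay fixed. R-ECQ uses the same $w$-update, requires $\bar Q_0=\bar W_0$, and sets
$$q^+=q+(w^+-w)-\beta Lq. \tag{2}$$
Our results cover both recursions, with $p=2$ for ECQ and $p=1$ for R-ECQ. Initial entries are deterministic and bounded in absolute value by some $B\ge H$.

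**Algorithm 1 (Recentred ECQ).** Set $A_0^i=0$. Cycle $j\ge1$ has three phases, each using $K_j$ fresh samples.

1. *Estimate.* Agent $i$ lets $Y^i(x)$ be the average of $r^i+\gamma V_{A^i_{j-1}}(s')$ over the visits to $x$, or $0$ if there are none.
2. *Learn.* Run the recursion from zero with rewards $Y^i(x)-\gamma V_{A^i_{j-1}}(s')$. Clip the final $Q^i$ to $[-H,H]$ and call it $U^i$.
3. *Agree.* Run the recursion from zero with discount $0$ and rewards $U^i(x)$. Clip the final $Q^i$ to $[-H,H]$ and output it as $A_j^i$.

All runs use the same $(\alpha,\kappa)$. An agent stores $O(1)$ tables and sends at most three scalars to each neighbor per sample, as in ECQ.

### 4.2 Filter Formulation

Define
$$m=\min\{N,|\mathcal A|\},\qquad \chi=(1+1/\lambda_2)^p,\qquad g=\chi/\kappa,\qquad t_{\mathcal G}=(1+\lambda_N)\chi .$$

**Assumption 4.1.** $\kappa\ge1300\sqrt m\,\chi$ and $\beta(1+\lambda_N)\le1/2$.

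Fix a pair $x$, and let $t_0<t_1<\cdots$ be the steps at which it is sampled. Write $q_n$ for its $Q$-vector after $n$ visits, and $y_l$ for the target at step $t_l$. The next lemma is proved in Appendix A.1.

**Lemma 4.1.** *Under Assumption 4.1, there are scalars $h_j$ and matrices $G_j$, depending only on $(L,\alpha,\kappa)$, such that*
$$\bar q_n=\iota_n+\sum_{l<n}h_{n-1-l}\,\bar y_l,\qquad q_n^\perp=f_n+\sum_{l<n}G_{n-1-l}\,(y_l-R(x))^\perp. \tag{3}$$
*The terms of the average satisfy*
$$0\le h_j\le\min\{\alpha,\,2\alpha(1-\alpha)^j\},\qquad\sum_jh_j=1,\qquad|\iota_n|\le B\sum_{j\ge n}h_j .$$
*The terms of the disagreement satisfy*
$$\|f_n\|_N\le30B(1-\alpha)^n,\qquad\sum_j\|G_j\|_2\,e^{\alpha j/2}\le384g,\qquad\sum_j\|G_j\|_2^2\le C\alpha g .$$

## 5 FINITE-TIME CONVERGENCE GUARANTEES

### 5.1 Pathwise Consensus

**Definition 5.1 (Epochs).** Split time into consecutive intervals, each ending as soon as every pair has been visited at least $1/\alpha$ times within it. Let $\mathrm{ep}(k)$ be the number of intervals completed by the first $k$ samples.

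**Theorem 5.1 (Consensus on every path).** *Under Assumption 4.1, if $\sigma=0$, then for every sample path and every $k$,*
$$\max_i\|Q_k^i-\bar Q_k\|_\infty\le60B\sqrt N\,e^{-\mathrm{ep}(k)/2}.$$

Neither the gain condition nor the rate involves $\gamma$. The proof is in Appendix A.2.

### 5.2 The Residual of the Unmodified Recursions

The horizon dependence comes from the following lemma.

**Lemma 5.1.** *Let $0<\theta\le1/(2H)$, $\varsigma\in\{\pm1\}$ and $\varphi(v)=v-\varsigma\theta v^2$. Then $\varphi$ is nondecreasing on $[-H,H]$. For a sample at any pair $x$, the variable*
$$X=\varsigma\big(\bar r+\gamma\varphi(V^*(s'))-\varphi(Q^*(x))\big) \tag{4}$$
*satisfies $\mathbb EX\le\theta H-\theta\,\mathbb E\omega^2$, and $\mathbb Ee^{t(X-\theta H)}\le1$ for $0\le t\le\theta/4$.*

Define
$$\mathrm{res}(\ell)=\sqrt{\alpha\ell}\,\Big(H\min\{\sqrt H,b\}+\sigma\,(H\sqrt m+\sqrt N)\sqrt g\Big).$$
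For i.i.d. sampling, also define
$$\tau=\left\lceil\frac{8\,(1/\alpha+\log(2|\mathcal X|))}{d_{\min}}\right\rceil,\qquad\ell_0=\log(2|\mathcal X|H\tau).$$

**Theorem 5.2 (Finite-time error bound).** *Let Assumption 4.1 hold.*

*(i) Under i.i.d. sampling, for all $k\ge0$,*
$$\mathbb E\,\mathrm{Err}_k\le CBH\sqrt N\,e^{-k/(32H\tau)}+C\,\mathrm{res}(\ell_0).$$

*(ii) Under any sampling rule, for each $k\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathrm{Err}_k\le CBH\sqrt N\,e^{-\mathrm{ep}(k)/(8H)}+C\,\mathrm{res}\big(\log(6k|\mathcal X|/\delta)\big).$$

Part (ii) includes Markov trajectories and behavior policies that depend on the current iterates. The lemma and the theorem are proved in Appendix A.3.

The gain may now grow as $\alpha$ decreases, which Anonymous (2027) excludes. Using this freedom gives the following corollary, proved in Appendix A.4.

**Corollary 5.1.** *Take i.i.d. sampling, zero initialization, $\beta=1/(2+2\lambda_N)$ and $\varepsilon\in(0,1]$. For a suitable $\alpha$, we have $\mathbb E\,\mathrm{Err}_k\le\varepsilon$ for all $k\ge T$, where*
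$$T=\tilde O\left(\frac{H^4}{d_{\min}\varepsilon^2}+\frac{(H\sqrt m+\sigma^2N)\,t_{\mathcal G}}{d_{\min}}\right).$$

### 5.3 Removing the Residual

The next theorem places no restriction on $\sigma$. Its proof is in Appendix A.5.

**Theorem 5.3 (Minimax rate at a constant step-size).** *There are universal constants $c_0,C_0>0$ with the following property. Suppose that sampling is i.i.d., Assumption 4.1 holds, and $\alpha H^2\ell_0\le c_0$. Let $K_*=\lceil C_0H\tau\log(HN\tau)\rceil$, and suppose $K_j\ge K_*$ and $K_{j+1}\le2K_j$ for all $j$. Then Algorithm 1 satisfies, for all $j\ge1$,*
$$\mathbb E\max_i\|A_j^i-Q^*\|_\infty\le2^{-j}H+C\sqrt{\frac{H^3\log(2|\mathcal X|)}{d_{\min}K_j}}, \tag{5}$$
$$\mathbb E\max_{i,i'}\|A_j^i-A_j^{i'}\|_\infty\le CH\sqrt N\,e^{-K_j/(32\tau)}. \tag{6}$$
*In particular, let $J=\lceil\log_2(HK_*)\rceil$ and $K_j=2^{\max\{j-J,0\}}K_*$. For every $k\ge6JK_*$, the latest outputs $A^i$ after $k$ samples satisfy*
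$$\mathbb E\max_i\|A^i-Q^*\|_\infty\le C\sqrt{\frac{H^3\log(2|\mathcal X|)}{d_{\min}k}},\qquad\mathbb E\max_{i,i'}\|A^i-A^{i'}\|_\infty\le CH\sqrt N\,e^{-k/(768\tau)}. \tag{7}$$

With $\beta=1/(2+2\lambda_N)$, one can take $1/\alpha=\tilde O(H^2+\sqrt m\,t_{\mathcal G})$. This single step-size reaches every accuracy $\varepsilon$ within
$$O\left(\frac{H^3\log(2|\mathcal X|)}{d_{\min}\varepsilon^2}\right)+\tilde O\left(\frac{H^3+H\sqrt m\,t_{\mathcal G}}{d_{\min}}\right)$$
samples, and the second term does not depend on $\varepsilon$. For small $\varepsilon$, even a centralized learner with a generative model needs $\Omega(|\mathcal X|H^3/\varepsilon^2)$ samples (Azar et al., 2013). For uniform $d$, the first term is therefore optimal up to at most its logarithm.

Growing cycles make the scheme slower to respond to change. A constant length $K_j=K$ avoids this and gives a response time of order $K$. The residual in (5) is then $\tilde O(\sqrt{H^3/(d_{\min}K)})$. At the same response time, Theorem 5.2 gives $\tilde O(\sqrt{H^4/(d_{\min}K)})$ when $\sigma=0$.

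## 6 LOWER BOUNDS

Let $\underline\alpha=\min\{\alpha,\beta\}$ for ECQ and $\underline\alpha=\alpha$ for R-ECQ. Under Assumption 4.1, both equal $\alpha$. Fix any connected graph, $\gamma\ge1/2$ and $d_0\in(0,1/4]$. Let $\mathcal M$ be the class of problems with two states, two actions, rewards determined by $x$, and i.i.d. sampling with $d_{\min}\ge d_0$.

**Theorem 6.1 (Residual and sample size).** *Run ECQ or R-ECQ from zero with any $\alpha,\beta\in(0,1]$.*

*(i) Some problem in $\mathcal M$ has $\limsup_k\mathbb E\,\mathrm{Err}_k\ge c\min\{H,\sqrt{\underline\alpha H^3}\}$.*

*(ii) Let $\varepsilon\le c$. If $\mathbb E\,\mathrm{Err}_k\le\varepsilon$ for all $k\ge T$ and all problems in $\mathcal M$, then $T\ge cH^4/(d_0\varepsilon^2)$.*

*(iii) If, in addition, $\lambda_2\le1/100$ and $\max\{\alpha,\beta\}(1+\lambda_N)\le1/2$, then $T\ge c\,t_{\mathcal G}/d_0$.*

On a ring, $t_{\mathcal G}$ has order $N^4$ for ECQ and $N^2$ for R-ECQ. Part (iii) and Corollary 5.1 therefore separate the two algorithms. This agrees with the faster consensus that Anonymous (2027) observed for R-ECQ.

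**Theorem 6.2 (Gain).** *Suppose $\lambda_2\le1/100$, $\gamma\ge0.9$, $\max\{\alpha,\beta\}(1+\lambda_2)\le1/2$ and $\kappa\le\lambda_2^{-p}/500$. There are a deterministic two-state problem with zero rewards, an initialization, and a periodic order visiting every pair, for which*
$$\limsup_k\Big(\max_i\|Q_k^i-\bar Q_k\|_\infty\Big)^{1/k}>1 .$$
*Under uniform i.i.d. sampling of this problem, some moment of $\mathrm{Err}_k$ is unbounded, and the conclusion of Theorem 5.2(ii) fails.*

Thus, for bounded $|\mathcal A|$, the gain needed for Theorems 5.1 and 5.2(ii) is $\Theta(\lambda_2^{-p})$ on every graph with $\lambda_2\le1/100$. The proofs are in Appendices A.6 and A.7.

## 7 CONCLUSIONS

Under deterministic reward heterogeneity, the worst-case residual of ECQ is $\sqrt{\alpha H^3}$ up to logarithms, for $\alpha\le1/H$ and gains satisfying Assumption 4.1. Recentring replaces this residual by the vanishing minimax error. It also extends geometric consensus to arbitrary bounded rewards.

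Some gaps remain. We do not know whether the factor $\sqrt m$ in the gain is necessary. On $\mathcal M$, the upper and lower bounds on the network term differ by a factor $H$. For Markov trajectories, we measure the transient in epochs and do not obtain the hitting-time transient of Peng (2026). Finally, Assumption 4.1 is a worst-case condition with an unoptimized constant. The JSR hypothesis of Anonymous (2027) may hold at smaller gains on a particular MDP, and we do not certify the choice $\kappa=1$ used in their experiments.

## A APPENDIX

### A.1 Proof of Lemma 4.1

Write $[u,v]_n=\sum_{i<n}u^iv^{n-1-i}$. If $0\le u<v$, then $[u,v]_n\le v^n/(v-u)$.

**Average.** Averaging over agents removes all Laplacian terms. Unrolling gives $h_j=\alpha\beta[1-\beta,1-\alpha]_j$ for ECQ. For R-ECQ, $\bar q=\bar w$, so $h_j=\alpha(1-\alpha)^j$.

In both cases $\sum_jh_j=1$ and $h_j\le\alpha$. Since $\beta\ge2\alpha$, also $h_j\le2\alpha(1-\alpha)^j$. Each averaged update is a convex combination, so the initial values carry total weight $1-\sum_{j<n}h_j$. This bounds $\iota_n$.

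**Disagreement.** Project onto an eigenvector of $L$ with eigenvalue $\lambda>0$, and use the same letters for the scalar coordinates. Put
$$\alpha_\lambda=\alpha(1+\lambda),\qquad\beta_\lambda=\beta(1+\lambda)\le\tfrac12,\qquad\mu=\frac{\beta_\lambda}{8\chi}=\frac{\alpha_\lambda}{8g}\ge2\alpha_\lambda .$$

For ECQ, eliminating $z$ from (1) gives
$$q_{n+2}-(2-\beta_\lambda)q_{n+1}+(1-\beta_\lambda+\beta^2\lambda^2)q_n=\beta(w_{n+1}-w_n).$$
The characteristic roots are $\rho_i=1-\beta\nu_i$, where $\nu_1+\nu_2=1+\lambda$ and $\nu_1\nu_2=\lambda^2$.

- If $\lambda\le1$, the $\nu_i$ are real. Order them so that $\nu_1\ge\nu_2$. Then $(1+\lambda)/2\le\nu_1\le1+\lambda$ and $\lambda^2/(1+\lambda)\le\nu_2\le\lambda$.
- If $\lambda>1$, they are conjugate with modulus $\lambda$, and $|\rho_i|^2=1-\beta_\lambda+\beta^2\lambda^2\le1-\beta_\lambda/2$.

In both cases $|\rho_1|\le1-\beta_\lambda/4$, $|\rho_2|\le1-\mu$ and $|\nu_2|\le\lambda$. Since $\mu\le\beta_\lambda/8$, the sequence $F_n=\beta[\rho_1,\rho_2]_n$ satisfies $|F_n|\le8(1-\mu)^n/(1+\lambda)$. The solution is
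$$q_n=q_n^\circ+\sum_{j<n}F_{n-1-j}(w_{j+1}-w_j), \tag{8}$$
with $q_n^\circ=\rho_1^nq_0+F_n(w_0-\lambda z_0-\nu_2q_0)$.

For R-ECQ, (8) holds with $F_n=(1-\beta\lambda)^n$ and $q_n^\circ=F_nq_0$; set $z_0=0$. Here $\beta\lambda\ge\mu$. For both algorithms, therefore,
$$|F_n|\le8(1-\mu)^n,\qquad|q_n^\circ|\le9(1-\alpha)^n(|w_0|+|q_0|+|z_0|).$$

Let $c_n=\alpha_\lambda\sum_{j<n}F_{n-1-j}(1-\alpha_\lambda)^j$. Then
$$|c_n|\le\frac{8\alpha_\lambda}{\mu-\alpha_\lambda}(1-\alpha_\lambda)^n\le128g(1-\alpha)^n .$$
Substitute $w_{j+1}-w_j=\alpha y_j-\alpha_\lambda w_j$ in (8) and unroll $w_j$. This gives
$$q_n=q_n^\circ-c_nw_0+\sum_{l<n}G_{n-1-l}\,y_l,\qquad G_j=\alpha(F_j-c_j).$$
Taking $y\equiv1$ and zero initial values in (8) gives the step response
$$S_n:=\sum_{j<n}G_j=\alpha\sum_{j<n}F_{n-1-j}(1-\alpha_\lambda)^j=\frac{c_n}{1+\lambda}. \tag{9}$$
The identities (8) and (9) hold for all $\alpha,\beta$.

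Set $f_n=q_n^\circ-c_nw_0+S_nR(x)$ and reassemble the orthogonal modes. We obtain
$$\|f_n\|_N\le(27B+128gB+128g)(1-\alpha)^n\le30B(1-\alpha)^n,$$
$$\|G_j\|_2\le8\alpha\big(1-\tfrac{\alpha}{8g}\big)^j+128g\alpha(1-\alpha)^j\le9\alpha .$$
For $\alpha\le u\le1$, the inequality $e^{\alpha/2}\le(1-\alpha/2)^{-1}$ gives
$$\sum_j(1-u)^je^{\alpha j/2}\le2/u. \tag{10}$$
Hence $\sum_j\|G_j\|_2e^{\alpha j/2}\le128g+256g$, and $\sum_j\|G_j\|_2^2\le9\alpha\cdot384g$. ∎

### A.2 Proof of Theorem 5.1

In expressions of the form $\max_x\sum_{l<n}$, the number $n=n_k(x)$ counts the visits to $x$ before step $k$, and $t_l$ are their times. Each epoch lying strictly between $t_l$ and $k$ contains at least $1/\alpha$ visits to $x$. Hence
$$\mathrm{ep}(k)\le\alpha n,\qquad\mathrm{ep}(k)-\mathrm{ep}(t_l)\le1+\alpha(n-1-l). \tag{11}$$
For a nonnegative sequence $v$, define
$$\langle v\rangle_{k,\eta}=\max_{t\le k}e^{-\eta(\mathrm{ep}(k)-\mathrm{ep}(t))}v_t .$$
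This operation is monotone and subadditive. Applying it at a rate $\eta'\ge\eta$ and then at rate $\eta$ gives at most $\langle v\rangle_{k,\eta}$. By (11),
$$\langle v\rangle_{t_l,\eta}\le e^{\eta(1+\alpha(n-1-l))}\langle v\rangle_{k,\eta}. \tag{12}$$

**Lemma A.1.** *Let $a_j\ge0$ and $\sum_ja_je^{\eta(1+\alpha j)}\le\rho<1$. If $u_k\le v_k+\max_x\sum_{l<n}a_{n-1-l}u_{t_l}$ for all $k$, then $u_k\le\langle v\rangle_{k,\eta}/(1-\rho)$.*

*Proof.* By strong induction and (12), $u_k\le\langle v\rangle_{k,\eta}\big(1+\rho/(1-\rho)\big)$. ∎

Let $D_k=\max_x\|Q_k(x)^\perp\|_N$ and $V_k(s)=(V_{Q_k^i}(s))_i$. We have
$$|V_k^i(s)-V_{\bar Q_k}(s)|^2\le\max_a|Q_k^i(s,a)-\bar Q_k(s,a)|^2 .$$
The right side is at most the sum over $a$, and it is also at most $ND_k^2$. Averaging over $i$ gives
$$\|V_k(s)^\perp\|_N\le\|V_k(s)-V_{\bar Q_k}(s)\mathbf 1\|_N\le\sqrt m\,D_k. \tag{13}$$

Put $\xi_k=\max_x\|\sum_{l<n}G_{n-1-l}(r_{t_l}-R(x))^\perp\|_N$. By (3), (11) and (13),
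$$D_k\le30Be^{-\mathrm{ep}(k)}+\xi_k+\max_x\sum_{l<n}\sqrt m\,\|G_{n-1-l}\|_2\,D_{t_l}.$$
Since $384\sqrt e\,\sqrt m\,g\le384\sqrt e/1300<1/2$, Lemma A.1 applies with $\eta=\rho=1/2$. It yields
$$D_k\le60Be^{-\mathrm{ep}(k)/2}+2\langle\xi\rangle_{k,1/2}. \tag{14}$$
This holds for every $\sigma$. If $\sigma=0$, then $\xi\equiv0$, and $\|v\|_\infty\le\sqrt N\|v\|_N$ finishes the proof. ∎

### A.3 Proofs of Lemma 5.1 and Theorem 5.2

*Proof of Lemma 5.1.* Monotonicity follows from $2\theta H\le1$. By convexity,
$$(Q^*(x)+\omega)^2=\big((1-\gamma)H\bar r+\gamma V^*(s')\big)^2\le H+\gamma V^*(s')^2 .$$
Therefore
$$X=\varsigma\omega-\theta\big(\gamma V^*(s')^2-Q^*(x)^2\big)\le a\omega-\theta\omega^2+\theta H,$$
where $a=\varsigma-2\theta Q^*(x)\in[-2,2]$. Since $\mathbb E\omega=0$, the first claim follows.

For the second claim, put $u=ta\omega$. Then $|u|\le\theta H\le1/2$ and $u^2\le t\theta\omega^2$. Hence $e^{t(X-\theta H)}\le e^{u-u^2}\le1+u$, and $\mathbb Eu=0$. ∎

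*Proof of Theorem 5.2.* Put $\eta=1/(8H)$, and abbreviate $\langle\cdot\rangle_{k,\eta}$ to $\langle\cdot\rangle_k$.

**Step 1: a pathwise comparison.** Let $\varphi:[-H,H]\to[-2H,2H]$ be any nondecreasing function, and let $\varsigma=\pm1$. Let $X_l$ be the variable (4) at the $l$-th visit to $x$. Define
$$E_k=\max_x\big[\varsigma(\bar Q_k(x)-\varphi(Q^*(x)))\big]_+,\qquad\zeta_k=\max_x\Big[\sum_{l<n}h_{n-1-l}X_l\Big]_+ .$$
Since $\varphi$ commutes with maximization over actions, $\varsigma(V_{\bar Q_k}(s)-\varphi(V^*(s)))\le E_k$. Together with (13), this gives
$$\varsigma\big(\bar y_l-\varphi(Q^*(x))\big)\le X_l+\gamma E_{t_l}+\sqrt m\,D_{t_l}.$$
The initial values have weight at most $2(1-\alpha)^n$, and $B+2H\le3B$. Thus (3) implies
$$E_k\le6Be^{-\mathrm{ep}(k)}+\zeta_k+\max_x\sum_{l<n}h_{n-1-l}\big(\gamma E_{t_l}+\sqrt m\,D_{t_l}\big).$$
By Jensen's inequality and (10),
$$\sum_jh_je^{\eta(1+\alpha j)}\le\Big(\sum_jh_je^{(1+\alpha j)/2}\Big)^{2\eta}\le(4\sqrt e)^{2\eta}\le e^{1/(2H)}.$$
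By (12), the terms containing $D$ therefore sum to at most $2\sqrt m\langle D\rangle_k$. Also $\gamma e^{1/(2H)}\le e^{-1/(2H)}\le1-1/(3H)$. Lemma A.1 and (14) now give, for every $i$ and $x$,
$$
\begin{aligned}
\varsigma\big(Q_k^i(x)-Q^*(x)\big)\le{}&CBH\sqrt Ne^{-\eta\,\mathrm{ep}(k)}+C(H\sqrt m+\sqrt N)\langle\xi\rangle_k\\
&+\sup_{|v|\le H}|\varphi(v)-v|+3H\langle\zeta\rangle_k .
\end{aligned}\tag{15}
$$

**Step 2: concentration.** For each pair $x$, generate in advance an independent list of i.i.d. outcomes. Let the $l$-th visit to $x$ read the $l$-th entry. This construction has the law in Definition 3.1. Under i.i.d. sampling, the sequence $(x_k)$ is independent of the lists.

We use the following inequality (Pinelis, 1994, Theorem 3.5). If martingale differences in a Hilbert space have norms at most $a_j$, then their sum has norm greater than $(2u\sum_ja_j^2)^{1/2}$ with probability at most $2e^{-u}$.

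Fix $\theta\in(0,1/(2H)]$, and let $X^\pm$ be the two variables of Lemma 5.1. For deterministic $n$, let $\Xi(x,n)$ be the maximum of
$$\frac{\|\sum_{l<n}G_{n-1-l}(r_l-R(x))^\perp\|_N^2}{2\sigma^2\sum_j\|G_j\|_2^2},\qquad\frac{(\sum_{l<n}h_{n-1-l}\omega_l)^2}{2b^2\alpha},\qquad\frac{\theta}{4\alpha}\Big[\sum_{l<n}h_{n-1-l}X_l^\pm-\theta H\Big]_+ .$$
Here $l$ indexes the list of $x$, and $0/0=0$. Pinelis's inequality controls the first two quantities, since $\sum_jh_j^2\le\alpha$. For the last two, apply Lemma 5.1 with $t=\theta h_j/(4\alpha)$, then independence and Markov's inequality. Altogether,
$$\mathbb P(\Xi(x,n)>u)\le6e^{-u}. \tag{16}$$

Let $\Xi_t=\max_x\Xi(x,n_t(x))$ and $\Lambda=\langle\Xi\rangle_k$. Apply (15), for both signs, with three choices of $\varphi$.

- For $\varphi=0$, we have $\langle\zeta\rangle_k\le1$.
- For $\varphi(v)=v$, we have $\langle\zeta\rangle_k\le b\sqrt{2\alpha\Lambda}$.
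- For $\varphi(v)=v-\varsigma\theta v^2$, we have $\langle\zeta\rangle_k\le\theta H+4\alpha\Lambda/\theta$.

Since also $\langle\xi\rangle_k\le C\sigma\sqrt{\alpha g\Lambda}$, we obtain
$$\mathrm{Err}_k\le CBH\sqrt Ne^{-\eta\,\mathrm{ep}(k)}+C\,\Phi(\Lambda), \tag{17}$$
where
$$\Phi(u)=\sigma(H\sqrt m+\sqrt N)\sqrt{\alpha gu}+\min\Big\{H,\;Hb\sqrt{\alpha u},\;\theta H^2+\frac{H\alpha u}{\theta}\Big\}.$$
The function $\Phi$ is nonnegative, nondecreasing and concave. Given $\ell>0$, choose $\theta=\frac12\min\{\sqrt{\alpha\ell/H},1/H\}$. If $\alpha\ell H\le1$, the third entry of the minimum at $u=\ell$ is at most $3\sqrt{\alpha\ell H^3}$. Otherwise the first entry is at most $\sqrt{\alpha\ell H^3}$. Hence $\Phi(\ell)\le3\,\mathrm{res}(\ell)$.

**Step 3: part (ii).** A union bound in (16) over $x$ and $1\le n\le k$ gives $\Lambda\le\log(6k|\mathcal X|/\delta)$ with probability at least $1-\delta$. Substitute this in (17).

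**Step 4: part (i).** A binomial variable with mean $M$ is below $M/2$ with probability at most $e^{-M/8}$. Hence a block of $\tau$ samples visits every pair at least $1/\alpha$ times with probability at least $1/2$. Such a block increases $\mathrm{ep}$ by at least one. Disjoint blocks are independent, so
$$\mathbb Ee^{-\eta(\mathrm{ep}(k)-\mathrm{ep}(t))}\le\Big(\frac{1+e^{-\eta}}2\Big)^{\lfloor(k-t)/\tau\rfloor}\le2e^{-(k-t)/(32H\tau)}. \tag{18}$$
The case $t=0$ bounds the transient in (17). For the other term, note that
$$\Lambda\le\ell_0+\sum_{t\le k}e^{-\eta(\mathrm{ep}(k)-\mathrm{ep}(t))}(\Xi_t-\ell_0)_+ .$$
Condition on the sequence of sampled pairs, apply (16), and then apply (18). This gives
$$\mathbb E\Lambda\le\ell_0+CH\tau|\mathcal X|e^{-\ell_0}\le C\ell_0 .$$
By concavity, $\mathbb E\Phi(\Lambda)\le C\Phi(\ell_0)\le C\,\mathrm{res}(\ell_0)$. ∎

### A.4 Proof of Corollary 5.1

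Here $g=2\alpha t_{\mathcal G}$, so Assumption 4.1 reads $1/\alpha\ge2600\sqrt m\,t_{\mathcal G}$. Since $H\sqrt m+\sqrt N\le2H\sqrt N$,
$$\mathrm{res}(\ell_0)\le\sqrt{\alpha\ell_0H^3}\,\Big(1+\sqrt{8\alpha\sigma^2Nt_{\mathcal G}/H}\Big).$$
Thus some admissible $\alpha$ with
$$1/\alpha=\tilde O\big(H^3/\varepsilon^2+\sqrt m\,t_{\mathcal G}+\sigma^2Nt_{\mathcal G}/H\big)$$
makes the residual in Theorem 5.2(i) at most $\varepsilon/2$. With $B=H$, the transient is at most $\varepsilon/2$ once $k\ge32H\tau\log(CH^2\sqrt N/\varepsilon)$. ∎

### A.5 Proof of Theorem 5.3

Put
$$\Delta_j=\max_i\|A_j^i-Q^*\|_\infty,\qquad\psi_j=\max_{i,i'}\|A_j^i-A_j^{i'}\|_\infty,\qquad\ell_1=\log(2|\mathcal X|).$$
Condition on the history before cycle $j$. Write $K=K_j$, $\Delta=\Delta_{j-1}$, $\psi=\psi_{j-1}$ and $\hat V=N^{-1}\sum_iV_{A^i_{j-1}}$. Then $\|\hat V-V^*\|_\infty\le\Delta$.

**Phase 1.** We have $|Y^i|\le H$, so the recentred rewards are bounded by $2H$. Their team Bellman operator is $\tilde{\mathcal T}=\mathcal T+\epsilon$. Here $\epsilon(x)$, for a visited pair $x$, is the sample average of
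$$\omega+\gamma\Big((\hat V-V^*)(s')-\mathbb E[(\hat V-V^*)(s')\mid x]\Big). \tag{19}$$
Let $\tilde Q$ be the fixed point of $\tilde{\mathcal T}$, and let $\varrho=\|\tilde Q-Q^*\|_\infty$. Always $\varrho\le3H^2$.

Put $n=d_{\min}K/2$. Since $K\ge\tau$, we have $n\ge4/\alpha\ge4H^2\ell_1/c_0$. Some pair has fewer than $n$ visits with probability at most $|\mathcal X|e^{-d_{\min}K/8}\le e^{-K/\tau}$. Condition on a sequence of pairs for which this does not happen.

Let $\theta=\sqrt{\ell_1/(nH)}$, which is at most $1/(2H)$ for $c_0\le1$. Define
$$v(x)=\mathbb E[\omega^2\mid x],\qquad M=\max_x\big(|\epsilon(x)|-\theta v(x)\big)_+ .$$
As $|\theta\omega|\le1$, we have $\mathbb Ee^{\pm\theta\omega}\le e^{\theta^2v(x)}$. So the average of $\omega$ at $x$ exceeds $\theta v(x)+u/(\theta n)$ in absolute value with probability at most $2e^{-u}$. By Hoeffding's lemma, the average of the second term in (19) is sub-Gaussian with variance proxy $\Delta^2/n$. Therefore
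$$\mathbb EM\le\frac{1+\ell_1}{\theta n}+\Delta\sqrt{2\ell_1/n}.$$

For both signs, the first claim of Lemma 5.1 gives
$$\varsigma\big(\tilde{\mathcal T}\varphi(Q^*)-\varphi(Q^*)\big)\le\theta H+M .$$
The operator $\tilde{\mathcal T}$ is monotone, and adding a constant $u$ to its argument adds $\gamma u$ to its value. Iterating gives $\varsigma(\tilde Q-\varphi(Q^*))\le H(\theta H+M)$. Hence $\varrho\le2\theta H^2+HM$. Removing the conditioning on the pairs, and taking $c_0$ small, we get
$$\mathbb E\varrho\le C\sqrt{H^3\ell_1/n}+\Delta/5+3H^2e^{-K/\tau}. \tag{20}$$

**Phase 2.** Condition also on Phase 1. The Bellman noise of the recentred problem is the centered version of $\gamma(V_{\tilde Q}-\hat V)(s')$. Its reward noise is the centered version of $-\gamma(V_{A^i_{j-1}}(s'))_i$. We may therefore take $b\le2(\Delta+\varrho)$ and $\sigma\le2\psi$.

Divide the rewards by $2H$, apply Theorem 5.2(i) with $B=H$, and rescale. For small $c_0$,
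$$
\begin{aligned}
\mathbb E\max_i\|Q_K^i-\tilde Q\|_\infty&\le CH^3\sqrt Ne^{-K/(32H\tau)}+CH\sqrt{\alpha\ell_0}\,\big(\Delta+\varrho+\sqrt N\psi\big)\\
&\le CH^3\sqrt Ne^{-K/(32H\tau)}+\tfrac14\big(\Delta+\varrho+\sqrt N\psi\big).
\end{aligned}\tag{21}
$$
Clipping does not increase the distance to $Q^*$, so $\|U^i-Q^*\|_\infty\le\|Q_K^i-\tilde Q\|_\infty+\varrho$.

**Phase 3.** This problem has horizon $1$, $b=\sigma=0$, and optimal Q-function $\bar U$, whose entries lie in $[-H,H]$. Theorem 5.2(i), rescaled by $H$, gives
$$\mathbb E\max_i\|A_j^i-\bar U\|_\infty\le CH\sqrt Ne^{-K/(32\tau)}. \tag{22}$$
This proves (6).

**Recursion over cycles.** Combine (20)–(22). Bound $\mathbb E\psi_{j-1}$ using (6) and $K_{j-1}\ge K_j/2$, or using $\psi_0=0$. Since $\frac54\cdot\frac15+\frac14=\frac12$,
$$\mathbb E\Delta_j\le\tfrac12\mathbb E\Delta_{j-1}+C\sqrt{\frac{H^3\ell_1}{d_{\min}K_j}}+CH^3Ne^{-K_j/(64H\tau)}.$$
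For large $C_0$ and $K_j\ge K_*$, the last term is at most $K_j^{-1/2}$, so the middle term absorbs it. Now unroll, using $\Delta_0\le H$ and $K_i^{-1/2}\le2^{(j-i)/2}K_j^{-1/2}$ for $i\le j$. This proves (5).

For the stated schedule, $2^{-j}H\le1/K_j$ whenever $j\ge J$. If $k\ge6JK_*$, the last completed cycle $j$ satisfies $j\ge J$ and $k\le3JK_*+12K_j$. Hence $K_j\ge k/24$, and (7) follows. ∎

### A.6 Proof of Theorem 6.1

The states are $0$ and $1$. State $0$ is absorbing with zero reward, so its entries remain zero. In parts (i) and (ii), all agents have the same rewards. Their iterates then coincide, and all Laplacian terms vanish.

**Part (i).** At state $1$, both actions pay $1$. They stay at $1$ with probability $\gamma$, and otherwise move to $0$. Sample the four pairs uniformly. All iterates lie in $[0,H]$, and $V^*(1)=1/(1-\gamma^2)\ge H/2$.

Write $V_t=V_{Q_t}(1)$. We may assume $\limsup_k\mathbb E\,\mathrm{Err}_k<H/8$. Then $\mathbb P(V_t\ge H/4)\ge1/2$ for all large $t$.

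Let $\partial W_t$ and $\partial Q_t$ be the differences between the entries of the two actions at state $1$. The term $V_t$ cancels from their conditional means. For ECQ,
$$\mathbb E[\partial W_{t+1}\mid\mathcal F_t]=(1-\tfrac\alpha4)\partial W_t,\qquad\mathbb E[\partial Q_{t+1}\mid\mathcal F_t]=(1-\tfrac\beta4)\partial Q_t+\tfrac\beta4\partial W_t,$$
where $\mathcal F_t$ is the history before step $t$.

Fix a large $k$, and consider the martingale $M_t=\mathbb E[\partial Q_k\mid\mathcal F_t]$, which has $M_0=0$. For ECQ,
$$M_t=(1-\tfrac\beta4)^{k-t}\partial Q_t+a_{k-t}\,\partial W_t,\qquad a_j=\tfrac\beta4\,[1-\tfrac\alpha4,1-\tfrac\beta4]_j .$$
For R-ECQ, $Q=W$, and $M_t=a_{k-t}\partial W_t$ with $a_j=(1-\alpha/4)^j$. Let $n_1=\lceil1/\underline\alpha\rceil$. For $n_1\le j<2n_1$, both cases give
$$\alpha a_j\ge\underline\alpha\,(1-\underline\alpha/4)^j\big(1-(1-\underline\alpha/4)^j\big)\ge\underline\alpha\,(3/4)^4(1-e^{-1/4})\ge\underline\alpha/15 .$$

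Consider a step $t$ with $j=k-1-t$ in this range. Compare the two outcomes in which $(1,1)$ is sampled and the next state is $1$ or $0$. Each has probability at least $1/(4H)$. Their values of $M_{t+1}$ differ by $\alpha a_j\gamma V_t$. If $V_t\ge H/4$, one of them therefore has $|M_{t+1}-M_t|\ge\underline\alpha H/240$.

Let $I_t$ indicate that the outcome with the larger absolute increment occurs, breaking ties arbitrarily. Thin it with independent randomness so that its conditional probability is exactly $1/(4H)$. Summing over these $n_1$ steps, put
$$Z=\sum_tI_t\mathbf 1\{V_t\ge H/4\},\qquad u=n_1/(4H).$$
Then $\mathbb EZ\ge u/2$ and $\mathbb EZ^2\le u+u^2$. The Paley–Zygmund inequality gives $\mathbb P(Z>u/4)\ge u/(16(1+u))$. On this event, $Z\ge\max\{1,u/4\}\ge(1+u)/5$.

Burkholder (1973, Theorem 3.1) states that, for every $s>0$,
$$s\,\mathbb P\Big(\sum_{t<k}(M_{t+1}-M_t)^2>s^2\Big)\le3\,\mathbb E|M_k| .$$
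Since $1/4\le\underline\alpha Hu\le1/2$, it follows that for all large $k$,
$$\mathbb E|\partial Q_k|\ge c\,\frac{\underline\alpha Hu}{\sqrt{1+u}}\ge c'\min\{1,\sqrt{\underline\alpha H}\}. \tag{23}$$

Let $\mathsf w_t$ and $\mathsf q_t$ be the expectations of $W_t$ and $Q_t$ at state $1$, averaged over the two actions. Then $\mathbb EV_t=\mathsf q_t+\frac12\mathbb E|\partial Q_t|$, and
$$\mathsf w_{t+1}-\mathsf w_t=\tfrac\alpha4\big(1+\gamma^2\,\mathbb EV_t-\mathsf w_t\big).$$
Moreover $\mathsf q_{t+1}-\mathsf q_t=\frac\beta4(\mathsf w_t-\mathsf q_t)$ for ECQ, and $\mathsf q_t=\mathsf w_t$ for R-ECQ. Sum over $t<k$ and use boundedness:
$$\frac1k\sum_{t<k}\big(\mathsf q_t-V^*(1)\big)=\frac{\gamma^2}{2(1-\gamma^2)}\cdot\frac1k\sum_{t<k}\mathbb E|\partial Q_t|+o(1).$$
The prefactor is at least $H/16$, and $\mathbb E\,\mathrm{Err}_t\ge\mathsf q_t-V^*(1)$. With (23), this proves (i).

**Part (ii).** Let $(1,1)$ be a self-loop with reward $1$, sampled with probability $d_0$. The other three pairs are equally likely, pay $0$, and lead to state $0$. Then $Q^*(1,1)=H$.

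For ECQ, the update of $(w_n,q_n)$ at this pair preserves order, and its first step is upward. Hence $q_{n+1}\ge q_n\ge0$, which implies $w_n\ge q_n$. At each visit, $w_n/\alpha+q_n/\beta$ increases by $1-(1-\gamma)q_n\le1$. Thus $q_n\le\underline\alpha n$. For R-ECQ, the same bound is immediate.

It follows that $\mathbb E\,\mathrm{Err}_k\ge H-\underline\alpha d_0k$, so
$$T\ge H/(2\underline\alpha d_0). \tag{24}$$
For small $\varepsilon$, part (i) forces $\underline\alpha\le C\varepsilon^2/H^3$. This proves (ii).

**Part (iii).** We first bound the step response (9).

**Lemma A.2.** *Let $\lambda=\lambda_2\le1/100$, $\max\{\alpha,\beta\}(1+\lambda)\le1/2$ and $\kappa\le\lambda^{-p}/500$. Put $\mu_0=\beta\lambda^p$ and $n_0=2\lceil5/\underline\alpha\rceil$. Then $\mu_0\le\underline\alpha/500$, and*
$$0.96(1-\mu_0n)\le S_n\le1\qquad\text{for all }n\ge n_0 .$$
*In particular, $S_{n_0},S_{2n_0}\in[0.9,1]$.*

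*Proof.* The gain condition gives $\mu_0\le\alpha/500$. For ECQ, also $\mu_0\le\beta/10^4$.

For ECQ, $\nu_2\le\lambda$ implies $1\le\nu_1\le1+\lambda$, and hence $\nu_2\le\lambda^2$. By (9),
$$S_n=\alpha\beta\sum_{i+j+l=n-2}(1-\alpha_\lambda)^i\rho_1^j\rho_2^l,$$
and all three bases lie in $[0,1)$. Bounding $\rho_2^l$ by $1$ gives $S_n\le1/((1+\lambda)\nu_1)\le1$. Keeping only the terms with $i,j<n_0/2$ gives
$$S_n\ge(1-\mu_0)^n(1+\lambda)^{-2}(1-e^{-5})^2\ge0.96(1-\mu_0n).$$
For R-ECQ, $S_n=\alpha\sum_{i+l=n-1}(1-\alpha_\lambda)^i(1-\mu_0)^l$, and the same argument applies. Finally, $n_0\le12/\underline\alpha$ gives $2n_0\mu_0\le0.048$. ∎

The hypotheses of (iii) give $1/\mu_0\ge2(1+\lambda_N)\lambda_2^{-p}\ge t_{\mathcal G}$. If $\kappa>\lambda_2^{-p}/500$, then $\underline\alpha\le500\mu_0$, and (24) proves the claim.

Otherwise, let $v$ be a $\lambda_2$-eigenvector with $\|v\|_\infty=1$. Send every transition to state $0$. Give $(1,1)$ the reward vector $v$ and all other pairs reward zero, and sample as in part (ii). Then $Q^*=0$, and $q_n=S_nv$ at $(1,1)$.

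Take $k=\lceil1/(10\mu_0d_0)\rceil$, so that $kd_0\ge50/\underline\alpha$. By Chebyshev's inequality, the visit count $n$ lies in $[kd_0/2,3kd_0/2]$ with probability at least $0.9$. In that case $n\ge n_0$ and $\mu_0n\le0.16$, so $S_n\ge0.8$. Hence $\mathbb E\,\mathrm{Err}_k\ge0.7>\varepsilon$, and $T>k\ge t_{\mathcal G}/(10d_0)$. ∎

### A.7 Proof of Theorem 6.2

Take two states, $1$ and $2$, with one action each and zero rewards. Each state leads to the other. Start all vectors in the span of a $\lambda_2$-eigenvector. This span is invariant, and it satisfies the initialization condition of R-ECQ.

Each state is now a stable linear filter whose scalar input is $\gamma$ times the $q$-coordinate of the other state. For a constant input $y$, the filter converges to its unique equilibrium. This equilibrium has $q=0$, $w=y/(1+\lambda_2)$ and, for ECQ, $z=w/\lambda_2$.

One period samples the states $2,1,2,1,2,1$ in blocks of lengths $n_0,n_0,n_0,n_0,M,M$. The period map is linear, and it converges as $M\to\infty$. We exhibit an eigenvector of the limit.

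Start state $1$ at zero, and start state $2$ at its equilibrium for input $1$. Put $S=S_{n_0}$ and $S'=S_{2n_0}$. By superposition of step responses, the first four blocks produce, in order,
$$q(2)=-S,\qquad q(1)=-\gamma S^2,\qquad q(2)=-S'-\gamma^2S^3,\qquad q(1)=-\gamma S(2S'-S+\gamma^2S^3).$$
In the limit, the fifth block puts state $2$ at its equilibrium for input $\gamma q(1)$. Then $q(2)=0$, so the sixth block returns state $1$ to zero. The starting vector is thus an eigenvector. By Lemma A.2, its eigenvalue has modulus
$$\gamma^2S(2S'-S+\gamma^2S^3)\ge0.81\cdot0.9\cdot(0.8+0.81\cdot0.729)>1.01 .$$

The spectral radius is continuous, so it exceeds $1$ for some finite $M$. Some real initial vector therefore grows exponentially along a subsequence. The same must hold for its $q$-coordinates, because the full state consists of stable filters driven by them. These coordinates are pure disagreement, which proves the first claim.

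Under uniform i.i.d. sampling, the first $k$ steps follow this order with probability $2^{-k}$. Hence $\sup_k\mathbb E\,\mathrm{Err}_k^s=\infty$ for large $s$. Since $b=\sigma=0$, the conclusion of Theorem 5.2(ii) with $\delta=2^{-k-1}$ would give $\mathrm{Err}_k\le CBH\sqrt N$ along this path for every $k$, which is false. ∎
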